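# Provable training of deep quantum neural networks on gradually scrambled data

Claude

*Autonomous unpublished manuscript*

## Abstract

Random quantum data suppress both the gradients and the generalization of quantum neural networks. We prove that a network of polynomial size nevertheless learns to undo an arbitrary polynomial-size circuit, provided that it receives labelled data at finely spaced intermediate stages of that circuit. The network is a fixed sequence of noiseless Pauli rotations, initialized at zero and trained by stochastic gradient descent with weight decay, using two shots per parameter per step. Its gate set must contain the generators of the unknown evolution, and its depth must be a sufficiently large polynomial in the length of that evolution. No frozen-kernel or landscape assumption is made. For a time-independent Hamiltonian and a task that is error-free at time zero, no schedule is needed. We give one fixed dataset and loss for which every approximate stationary point below the initial objective value decodes the longest evolution time. Conversely, on some such problems, learners that measure one copy at a time need exponentially many samples if the intermediate data are withheld. The convergence proofs rest on an approximate conservation law along the depth of the circuit.

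## I. Introduction

Quantum neural networks (QNNs) are usually trained by gradient descent, but little is known about when this succeeds. Their landscapes can have barren plateaus [1] and many poor local minima [2]. Zhang et al. [3] identified a further obstacle that comes from the data. For inputs and targets drawn from 2-designs, the quantum neural tangent kernel (QNTK) is exponentially small, and a network with a frozen QNTK needs about $4^N$ samples to generalize on $N$ qubits. They called this the curse of random quantum data, and proposed that well-designed datasets should restore convergence and generalization. Their positive theorems concern the training loss and assume a smooth Jacobian. They left generalization open.

The standard convergence theories do not settle this question. Overparameterization results need a number of parameters that grows with the dimension of the dynamical Lie algebra or of the accessible Hilbert space [4,5], which is exponential for a universal gate set. Kernel results [6–8] describe networks that stay close to their linearization. In numerical work one often starts from easy data and increases the difficulty [9–11]. Puig et al. [12,13] proved that such warm starts have usable gradients at each stage, assuming that the previous stage succeeded. They also showed that the tracked minimum can turn into a poor one, and asked whether "fertile valleys" of large gradient lead to good solutions. Can suitable data make a standard QNN of polynomial size learn a deep, scrambling evolution?

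We show that they can, for deep networks with weight decay whose gate set contains the generators of the evolution. Theorem 1 concerns data that are scrambled slowly during training. The network then keeps its initial accuracy, up to any chosen error, through an arbitrary evolution of polynomial length. In particular, it learns every polynomial-size circuit from intermediate-time data, with a guarantee on the test error. Theorem 2 removes the schedule for time-independent Hamiltonians and initially error-free tasks. A fixed, unordered set of evolution times, with a loss that rewards several correct answers in a row, has no bad stationary point below the level of the initialization. Proposition 1 shows that single-copy learners need both the intermediate data and many rounds of feedback.

Our proofs do not follow any particular minimum. We show that at every nearly stationary point of moderate objective value, the loss is insensitive to local rotations of the input. Moving the data therefore costs almost nothing, whichever minimum the optimizer has reached.

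## II. Theoretical results

### A. Background of quantum machine learning

**Network.** Let $\mathcal P$ be a set of $m$ Pauli strings on $N$ qubits. As in Ref. [3], the circuit is

$$V(\theta)=G_D\cdots G_1,\qquad G_d=e^{-i\theta_dH_d/2},\qquad H_d\in\mathcal P. \tag{1}$$

We only require that the generators occur about equally often. Define

$$n_d(P)=\#\{j\le d:H_j=P\}-\frac dm,\qquad \Delta=\max\Big\{1,\ \max_{d,P}|n_d(P)|\Big\}.$$

For a weight-decay strength $\gamma\in(0,1]$, our depth condition is

$$D\ge 10\,m\Delta/\gamma^2. \tag{2}$$

Repeating one layer that contains each generator once gives $\Delta=1$. Ref. [3] instead draws the $H_d$ independently and uniformly. In that case Eq. (2) holds with probability at least $1-\delta$ once $D\ge 50m^2\gamma^{-4}\ln(2m/\delta)$ (Lemma S1).

**Loss.** A nonnegative $C^2$ function $\mathcal L$ on the unitary group is *regular* if, for all unitaries $A,B,C$ and Pauli strings $P,Q$, the first and second partial derivatives of

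$$(s,s')\mapsto \mathcal L\big(Ae^{-isP/2}Be^{-is'Q/2}C\big) \tag{3}$$

are at most $1$ in absolute value. If $\mathcal L$ is regular, so is $V\mapsto\mathcal L(VU)$ for every unitary $U$.

Our main example comes from a *task*, meaning a distribution over pairs $(\rho,M)$. Here $\rho$ is an input state, and the label $0\preceq M\preceq I$ is the measurement outcome that counts as correct. The success probability is

$$p(V)=\mathbb E\,\mathrm{Tr}[MV\rho V^\dagger], \tag{4}$$

and $1-p$ is regular. One third of the mean squared loss of Ref. [3] is also regular when the observable and labels are bounded by $1$ (Lemma S2). Since $p$ averages over the whole distribution, a bound on $1-p$ is a bound on the test error.

**Data.** A *path of length at most* $\ell$, where $\ell\ge1$, is a solution of

$$\dot U(t)=-\frac i2\sum_{Q\in\mathcal P}h_Q(t)\,Q\,U(t),\qquad U(0)=I,\qquad \sqrt m\,\|h(t)\|_2\le\ell, \tag{5}$$

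on $[0,1]$, with piecewise continuous $h$. Note that $\|h(t)\|_1\le\ell$. A circuit of $G$ rotations generated by $\mathcal P$ gives, up to a phase, a path with $\ell=\pi G\sqrt m$.

An example at time $t$ is the pair $(U(t)\rho U(t)^\dagger,M)$, so the input evolves and keeps its label. The learner knows $\mathcal P$ and $\ell$, but not $h$.

**Training.** The objective with weight decay is

$$E_t(\theta)=f_t(\theta)+\frac{\gamma D}{2}\|\theta\|_2^2,\qquad f_t(\theta)=\mathcal L\big(V(\theta)U(t)\big). \tag{6}$$

We start from $\theta^{(0)}=0$ and iterate

$$\theta^{(k+1)}=(1-\eta\gamma)\,\theta^{(k)}-\frac{\eta}{D}\,\hat g_k. \tag{7}$$

Conditioned on the past, $\hat g_k$ is an unbiased estimate of the current loss gradient, and its error $\xi_k$ satisfies $\mathbb E\|\xi_k\|_2^2\le D$. For the loss $1-p$, the parameter-shift rule [14] gives such an estimate from two single-shot measurements per parameter, each on a fresh example.

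### B. Generalization error with fully scrambled data

We first show that scrambling makes a simple task hard. In the *binary task*, the label $b=\pm1$ is uniform, the input is a uniformly random basis state with $Z_1=b$, and $M=(I+bZ_1)/2$. Thus $p(I)=1$. Given $b$, the state at time $t$ is

$$\rho_b(t)=2^{-N}\big(I+bW(t)\big),\qquad W(t)=U(t)Z_1U(t)^\dagger. \tag{8}$$

A *single-copy learner* repeatedly names a time $t$, receives $b$ and one copy of $\rho_b(t)$, and measures that copy. The measurement may depend on $b$, and only classical outcomes are kept. At the end the learner outputs a two-outcome measurement for classifying $\rho_b(1)$.

The learner has $r$ *rounds* if its requests form $r$ batches, and the size, times and measurement rules of each batch are fixed before that batch begins.

**Proposition 1.** *Let $\mathcal P$ consist of the Pauli strings on one qubit or on two neighbouring qubits of a line. Let the path run $J$ independent, uniformly random Clifford circuits in consecutive intervals of duration $1/J$, so that $\ell=J\,\mathrm{poly}(N)$. Consider a single-copy learner with at most $n$ requests, and suppose that either*

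*(a) $J=1$ and it requests only $t\in\{0,1\}$, or*

*(b) it requests arbitrary times but has fewer than $J$ rounds.*

*Then its expected error at $t=1$ is at least $\frac12-n\,2^{-N/2-1}$.*

The proof, in Appendix D, uses the random-Pauli method of Refs. [15,16]. Ref. [17] gives an earlier exponential separation between adaptive and nonadaptive measurements. We include the proposition to show what gradient descent has to overcome.

### C. Stationary points with weight decay

Define the sensitivity of the loss to rotations of the input by

$$\chi_t(\theta)=\Bigg(\frac1m\sum_{Q\in\mathcal P}\Big[\partial_s\,\mathcal L\big(V(\theta)e^{-isQ/2}U(t)\big)\big|_{s=0}\Big]^2\Bigg)^{1/2}. \tag{9}$$

By Eq. (5) and the Cauchy–Schwarz inequality, $|\partial_tf_t|\le\ell\chi_t$. The next lemma bounds the sensitivity on the whole parameter space.

**Lemma 1.** *Let $\mathcal L$ be regular and let Eq. (2) hold. Then, for every $\theta\in\mathbb R^D$ and every $t$,*

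$$\chi_t(\theta)\le 9\left(\gamma\sqrt D\,\|\theta\|_2+\frac{\|\nabla E_t(\theta)\|_2}{\gamma\sqrt D}\right). \tag{10}$$

*In particular, $\chi_t(\theta)\le9\sqrt{2\gamma E_t(\theta)}$ at every stationary point.*

At a stationary point, each angle is proportional to the loss gradient at its gate. Weight decay therefore keeps the gradient small on average over the depth. This alone is insufficient, because the gradient could concentrate in the first few layers, where the data enter. However, each layer rotates the vector of local gradients about an axis given by that same vector, which nearly preserves its norm. The norm at the input is then close to the average norm.

In continuous depth, this conservation law is the classical fact that normal geodesics have constant speed [18]. It also appears in the geometry of quantum circuits [19] and in regularized residual networks [20]. Lemma 1 is a quantitative form for discrete gates, irregular gate orders and inexact stationarity, with no dependence on the Hilbert-space dimension. Its proof is in Appendix B.

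### D. Convergence analysis with moving data

**Theorem 1 (Gradual scrambling preserves accuracy).** *There is an absolute constant $C$ with the following property. Let $\mathcal L$ be regular, let $U(t)$ be any path of length at most $\ell$, and let $\varepsilon\in(0,1]$. Choose*

$$\gamma=\Big(\frac{\varepsilon}{26\ell}\Big)^2,\qquad K\ge \frac{C\ell^{12}}{\varepsilon^{14}},\qquad \eta=\frac{\varepsilon}{\sqrt{12K}},$$

*and let the network satisfy Eq. (2). Run Eq. (7) for $K$ steps, using data at time $k/K$ in step $k$. Then, for every $k\le K$,*

$$\sqrt{\mathbb E\,\mathcal L\big(V(\theta^{(k)})\,U(k/K)\big)}\ \le\ \sqrt{\mathcal L(I)}+\varepsilon. \tag{11}$$

For repeated layers, $D=O(m\ell^4/\varepsilon^4)$ suffices. With exact gradients, the proof allows $\eta=1/3$ and $K=O(\ell^6/\varepsilon^6)$. The number of qubits enters only through $m$ and $\ell$. One network and one choice of hyperparameters work for all paths of the given length.

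Unlike the guarantees of Refs. [12,13], Eq. (11) covers the whole run, includes shot noise, and does not assume that earlier stages succeeded. Minima may merge, disappear or jump along the way. Adaptive methods obtain new descent directions by appending gates [21,22]. Here the architecture is fixed, and weight decay plays that role. The proof is in Appendix C.

### E. Convergence analysis with a fixed dataset

Now let $h$ be constant, so that $U(t)=e^{-itH/2}$ with $H=\sum_Qh_QQ$. The dataset consists of $n$ sources, and source $a$ supplies examples at time

$$t_a=\log_2(1+a/n),\qquad a=1,\dots,n. \tag{12}$$

These times are about twice as dense at the end as at the start. The learner is told neither the times nor their order.

For a positive integer $q$, let

$$F(V)=\frac1n\sum_{a=1}^n p\big(VU(t_a)\big)^q,\qquad E(\theta)=\frac{1-F(V(\theta))}{q^2}+\frac{\gamma D}{2}\|\theta\|_2^2. \tag{13}$$

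Thus $F$ is the probability of answering $q$ independent examples from one random source all correctly. One gradient estimate uses $2D+q-1$ single-shot measurements (Lemma S2).

**Theorem 2 (A fixed dataset without traps).** *Consider a task with $p(I)=1$ and a path of length at most $\ell$ with constant $h$. Let $\varepsilon,\delta\in(0,1)$. Choose $q$, $n$ and $\gamma$ such that*

$$\ln(32q\ell)\le\varepsilon q,\qquad n\ge16q^3\ell^3,\qquad \gamma=(528\,q^2\ell^2)^{-2},$$

*and let the network satisfy Eq. (2).*

*(a) Every $\theta$ with*

$$E(\theta)\le E(0)+\frac1{16q^3\ell}\qquad\text{and}\qquad \|\nabla E(\theta)\|_2\le\frac{\gamma^{3/2}\sqrt D}{q} \tag{14}$$

*satisfies $p\big(V(\theta)U(1)\big)\ge1-\varepsilon$.*

*(b) Run Eq. (7) on this objective for $K\ge(6q^2\gamma^{-3}\delta^{-1})^3$ steps with $\eta=K^{-2/3}$. For a uniformly random $k\in\{0,\dots,K-1\}$, the iterate $\theta^{(k)}$ satisfies Eq. (14) with probability at least $1-\delta$.*

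One can take $q=O(\varepsilon^{-1}\log(2\ell/\varepsilon))$, so all resources are polynomial in $m$, $\ell$, $1/\varepsilon$ and $1/\delta$.

At initialization, the network is only guaranteed to answer the earliest sources correctly. Shifting its response towards later times increases $F$, because the sources there are denser. By Lemma 1, this gain cannot remain available at a stationary point. The only thing that can stop the shift is the end of the dataset.

Part (a) thus gives a fertile valley in the sense of Ref. [12]. The gradient is at least inverse polynomial at every point below the initial level that does not yet solve the final task. The proof is in Appendix C.

## III. Applications

We apply the theorems to the two kinds of problem studied numerically in Ref. [3]. Proofs are in Appendix E.

### A. Quantum dynamics learning

In the *two-basis task*, the input $|\phi\rangle$ is a uniformly random element of the $Z$ product basis or the $X$ product basis, and $M=|\phi\rangle\langle\phi|$.

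**Corollary 1.** *Let $U$ be any circuit of $G$ two-qubit gates on the edges of a known graph, and let $\mathcal P$ contain the non-identity Pauli strings supported on each edge. Train as in Theorem 1 on the two-basis task, along a path that executes $U$ gate by gate. With $\mathrm{poly}(m,G,1/\varepsilon)$ gates and single-shot measurements,*

$$\mathbb E\ 4^{-N}\big|\mathrm{Tr}[V(\theta^{(K)})\,U]\big|^2\ge1-2\varepsilon^2. \tag{15}$$

The circuit may have any depth. Without intermediate times, efficient algorithms are known for shallow circuits [23], while general polynomial-size circuits are hard to learn under cryptographic assumptions [24].

The Heisenberg example of Ref. [3] also fits our setting. For its two-qubit generators, $m\le9N$, and evolution time $T\ge1$ gives $\ell\le11NT$. Theorems 1 and 2 therefore apply for every polynomial $T$.

We next consider independent Haar-random inputs, the setting of the curse itself. The prediction is $z(\rho)=\mathrm{Tr}[Z_1V(\theta)\rho V(\theta)^\dagger]$. The label at time $t$ is $y_t(\rho)=\mathrm{Tr}[Z_1U(t)^\dagger\rho U(t)]$, and the test loss is $\mathcal L_{\mathcal B}=\frac12\mathbb E_\rho(z-y_1)^2$.

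**Corollary 2.** *Assume that labels, predictions and their derivatives are available exactly. In step $k$, draw nine Haar-random states with labels at time $k/K$. Let $\hat g_k$ be $(2^N+1)/2$ times the gradient of the average of $\frac12(z-y_{k/K})^2$ over these states. With the parameters of Theorem 1, every path of length at most $\ell$ gives*

$$\mathbb E\,\mathcal L_{\mathcal B}(\theta^{(K)})\le\frac{2\varepsilon^2}{2^N+1}. \tag{16}$$

*If $U(1)$ is drawn from a unitary 2-design, the expected initial test loss is $1/(2^N+1)$. The network linearized at $\theta=0$ cannot reduce it by more than a fraction $m/(2(4^N-1))$, whatever data it receives.*

For random Clifford targets, the trained network thus generalizes from polynomially many Haar-random states, while its frozen-kernel model cannot. The corollary counts training states, as Ref. [3] does. It does not give a polynomial number of shots, because these labels are exponentially small.

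### B. Binary classification

**Corollary 3.** *(a) On the problems of Proposition 1, the procedure of Theorem 1 is a single-copy learner that reaches expected error $\varepsilon^2$ with $\mathrm{poly}(N,J,1/\varepsilon)$ requests.*

*(b) Let $U$ be any circuit of $G$ two-qubit gates. Add $G+1$ clock qubits, and let $\mathcal P$ consist of all Pauli strings of weight one to four. There is a fixed dataset of the form (12), depending on $U$, on which the procedure of Theorem 2 learns to classify $U\rho_b(0)U^\dagger$ with error at most $\varepsilon$, with probability at least $1-\delta$. At test time the clock is in a fixed basis state. All resources are $\mathrm{poly}(N,G,1/\varepsilon,1/\delta)$.*

By Proposition 1(b), for $J\ge2$ the training in part (a) cannot be replaced by one round of polynomially many single-copy classical shadows followed by classical computation. This limits one form of the proposed link between trainability and classical simulation [25].

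## IV. Discussion

We have shown that a deep Pauli-rotation network with weight decay can be trained in polynomial time on fully scrambled data, when labelled intermediate stages are also available. This establishes a form of the dataset-design proposal of Ref. [3] that includes test error and goes beyond the frozen kernel.

The results have several limits. The exponents are large, and the gates are assumed noiseless. The network is longer than the evolution it learns, so we obtain no circuit compression. We do not claim an advantage over purpose-built quantum algorithms with the same data. Proposition 1 does not cover collective measurements.

Two questions remain open. Our proof needs weight decay, but we have not shown that training fails without it. We also do not know whether Theorem 2 extends to time-dependent evolutions without a clock register.

---

# Supplemental Material

## Appendix A: Technical lemmas

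### 1. Lemmas about gate sequences

**Lemma S1.** *For real functions $w_0,w_1,\dots$ on $\mathcal P$ and $1\le k\le D$,*

$$\Bigg|\sum_{d=1}^k\Big(w_{d-1}(H_d)-\frac1m\sum_Pw_{d-1}(P)\Big)\Bigg|\le\Delta\Big(\|w_{k-1}\|_1+\sum_{d=1}^{k-1}\|w_d-w_{d-1}\|_1\Big). \tag{A1}$$

*For independent uniform generators, Eq. (2) holds with probability at least $1-\delta$ if $D\ge50m^2\gamma^{-4}\ln(2m/\delta)$.*

*Proof.* The sum equals $\sum_P\sum_{d=1}^kw_{d-1}(P)\,[n_d(P)-n_{d-1}(P)]$. Since $n_0=0$, summation by parts turns it into

$$\sum_P\Big(w_{k-1}(P)\,n_k(P)-\sum_{d=1}^{k-1}[w_d(P)-w_{d-1}(P)]\,n_d(P)\Big).$$

This gives Eq. (A1).

For random generators, the maximal form of Hoeffding's inequality [26] gives $\Pr[\max_d|n_d(P)|>u]\le2e^{-2u^2/D}$ for each $P$. Take $u=\sqrt{(D/2)\ln(2m/\delta)}$, which is at least $1$. A union bound gives $\Delta\le u$ with probability at least $1-\delta$. The assumed bound on $D$ is equivalent to $D\ge10mu/\gamma^2$. ∎

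### 2. Lemmas about loss functions

**Lemma S2.** *The following losses are regular and admit unbiased gradient estimates with entries in $[-1,1]$:*

*(i) $1-p$;*

*(ii) $(1-F)/q^2$;*

*(iii) $\frac16\mathbb E(\mathrm{Tr}[OV\rho V^\dagger]-y)^2$, where $\|O\|\le1$, $|y|\le1$, and copies of each input are available.*

*Moreover, the first and second derivatives of $p^q$ in the sense of Eq. (3) are bounded by $q/2$ and $q^2/2$.*

*Proof.* A derivative with respect to a Pauli angle applies the map $X\mapsto-\frac i2[P,X]$ at one point of the circuit. This map does not increase the trace norm. Since $\|M-I/2\|\le1/2$, the first and second derivatives of $p$ are at most $1/2$.

By the chain rule, those of $p^q$ are at most $q/2$ and $q(q-1)/4+q/2\le q^2/2$. In case (iii) they are at most $2/3$ and $1$. This proves regularity.

The parameter-shift rule states that $\partial_{\theta_d}p=(p_+-p_-)/2$, where $p_\pm$ is evaluated at $\theta_d\pm\pi/2$. For (i), replace each $p_\pm$ by one success indicator.

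For (ii), choose a source uniformly. Multiply the estimate of $-\partial_{\theta_d}p/q$ by $q-1$ further independent success indicators from that source. These can be shared by all coordinates.

For (iii), multiply independent estimates of the residual and of its derivative, and divide by $3$. ∎

**Lemma S3.** *For regular $\mathcal L$, $v\in\mathbb R^D$ and $0\le t\le t+\tau\le1$,*

$$E_{t+\tau}(\theta+v)\le E_t(\theta)+\nabla E_t(\theta)\cdot v+\tfrac32D\|v\|_2^2+\ell\tau\chi_t(\theta)+\ell^2\tau^2. \tag{A2}$$

*Proof.* Follow the segment $(\theta+sv,\,t+s\tau)$ for $s\in[0,1]$. The derivative of $f$ along it is

$$\sum_dv_d\,\partial_{\theta_d}f+\tau\sum_Qh_Q(t+s\tau)\,c_Q,$$

where $c_Q$ is the derivative in square brackets in Eq. (9), evaluated at the current point.

By regularity, each $\partial_{\theta_d}f$ and each $c_Q$ changes at rate at most $1$ in any angle and at rate at most $\|h\|_1\le\ell$ in time. Each therefore differs from its initial value by at most $s(\|v\|_1+\ell\tau)$. For the initial values, $|\sum_Qh_Qc_Q|\le\ell\chi_t(\theta)$. Integration gives

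$$f_{t+\tau}(\theta+v)\le f_t(\theta)+\nabla f_t(\theta)\cdot v+\ell\tau\chi_t(\theta)+\tfrac12(\|v\|_1+\ell\tau)^2.$$

The last term is at most $D\|v\|_2^2+\ell^2\tau^2$. The penalty changes by $\gamma D\,\theta\cdot v+\frac{\gamma D}2\|v\|_2^2$, and $\gamma\le1$. ∎

## Appendix B: Proof of Lemma 1

Absorb $U(t)$ into $\mathcal L$ and drop the subscript $t$. Set

$$r=\nabla E(\theta),\qquad g=\frac{\|r\|_2}{\sqrt D},\qquad x=\sqrt D\,\|\theta\|_2,\qquad y=\gamma x+\frac g\gamma.$$

Then $\|r\|_1\le Dg$ and $\|\theta\|_1\le x$. We must show that $\chi\le9y$.

### 1. Transport of the gradient along the circuit

For $0\le d\le D$ and Hermitian $X$, define

$$\mu_d(X)=\partial_s\,\mathcal L\big(G_D\cdots G_{d+1}\,e^{-isX/2}\,G_d\cdots G_1\big)\big|_{s=0}.$$

This is linear in $X$. By regularity, $|\mu_d(X)|\le1$ whenever $X$ is unitarily conjugate to a signed Pauli string. Moving the inserted gate past $G_d$ gives

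$$\mu_d(X)=\mu_{d-1}(G_d^\dagger XG_d). \tag{B1}$$

We also have $\partial_{\theta_d}f=\mu_{d-1}(H_d)$, and hence

$$\theta_d=\frac{r_d-\mu_{d-1}(H_d)}{\gamma D}. \tag{B2}$$

For Pauli strings $P$ and $R$, the operator $\frac i2[P,R]$ is zero or a signed Pauli string. The function $s\mapsto\mu_{d-1}(e^{isH_d/2}Re^{-isH_d/2})$ therefore has first and second derivatives bounded by $1$. Taylor's theorem and Eq. (B1) give

$$|\mu_d(R)-\mu_{d-1}(R)|\le|\theta_d|, \tag{B3}$$

$$\big|\mu_d(R)-\mu_{d-1}(R)-\theta_d\,\mu_{d-1}\big(\tfrac i2[H_d,R]\big)\big|\le\tfrac12\theta_d^2. \tag{B4}$$

Both hold for every Pauli string $R$, whether or not it lies in $\mathcal P$.

### 2. Approximate conservation law

Define

$$I_d=\frac1m\sum_{Q\in\mathcal P}\mu_d(Q)^2,\qquad \alpha=\max_{0\le d\le D}\sqrt{I_d}\le1.$$

Thus $\chi=\sqrt{I_0}\le\alpha$, and $\sum_{Q\in\mathcal P}|\mu_d(Q)|\le m\alpha$ for every $d$. For $P\in\mathcal P$, let

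$$\psi_d(P)=\frac1m\sum_{Q\in\mathcal P}\mu_d\big(\tfrac i2[P,Q]\big)\,\mu_d(Q),\qquad \varphi_d(P)=\mu_d(P)\,\psi_d(P).$$

Because the commutator is antisymmetric,

$$\sum_{P\in\mathcal P}\varphi_d(P)=0. \tag{B5}$$

We have $|\psi_d(P)|\le\alpha$, and Eq. (B3) gives $|\psi_d(P)-\psi_{d-1}(P)|\le2|\theta_d|$. It follows that

$$\|\varphi_d\|_1\le m\alpha^2,\qquad\|\varphi_d-\varphi_{d-1}\|_1\le3m\alpha|\theta_d|. \tag{B6}$$

For some $e_d$ with $|e_d|\le2\theta_d^2$,

$$I_d-I_{d-1}=2\theta_d\,\psi_{d-1}(H_d)+e_d=\frac2{\gamma D}\big[r_d\,\psi_{d-1}(H_d)-\varphi_{d-1}(H_d)\big]+e_d. \tag{B7}$$

The first equality follows by expanding the squares with Eqs. (B3) and (B4). The second uses Eq. (B2).

Sum Eq. (B7) over $d\le k$. For every $k$ this gives

$$|I_k-I_0|\le\frac{2\alpha g}{\gamma}+\frac{2m\Delta}{\gamma D}(\alpha^2+3\alpha x)+\frac{2x^2}D\le2\alpha y+\frac{\alpha^2}5+\frac{y^2}5. \tag{B8}$$

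The first inequality applies Lemma S1 to $\varphi$, using Eqs. (B5) and (B6). The second uses $1/D\le m\Delta/D\le\gamma^2/10$ and $\gamma\le1$.

### 3. Average over the depth

Apply Lemma S1 to $w_d(P)=\mu_d(P)^2$. Here $\|w_d\|_1\le m\alpha^2$, and $\|w_d-w_{d-1}\|_1\le2m\alpha|\theta_d|$ by Eq. (B3). Therefore

$$\frac1D\sum_{d=0}^{D-1}I_d\le\frac{\|\nabla f\|_2^2}D+\frac{m\Delta}D(\alpha^2+2\alpha x)\le y^2+\frac{\alpha^2}{10}+\frac{\alpha y}5. \tag{B9}$$

The last step uses $\nabla f=r-\gamma D\theta$, which gives $\|\nabla f\|_2/\sqrt D\le g+\gamma x\le y$.

Any two of the $I_d$ differ by at most twice the right side of Eq. (B8). Adding this to Eq. (B9) bounds the largest one:

$$\alpha^2\le\tfrac12\alpha^2+\tfrac{21}5\alpha y+\tfrac75y^2.$$

Hence $\alpha^2-8.4\,\alpha y-2.8\,y^2\le0$, which implies $\alpha\le9y$. This proves Eq. (10). The statement about stationary points follows from $\gamma x^2/2\le E(\theta)$. ∎

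## Appendix C: Convergence of QNN training

In both proofs, $r_k$ is the gradient of the current objective at $\theta^{(k)}$, and $g_k=\|r_k\|_2/\sqrt D$. The step in Eq. (7) is $v_k=-\frac\eta D(r_k+\xi_k)$, so

$$r_k\cdot v_k+\tfrac32D\|v_k\|_2^2=-\eta g_k^2-\frac\eta D\,r_k\cdot\xi_k+\frac{3\eta^2}{2D}\|r_k+\xi_k\|_2^2. \tag{C1}$$

Both theorems have $\eta\le1/3$. Conditioned on the past, the expectation of Eq. (C1) is then at most

$$-\tfrac12\eta g_k^2+\tfrac32\eta^2. \tag{C2}$$

### 1. Proof of Theorem 1

Let $\mathcal E_k=E_{k/K}(\theta^{(k)})$. Since $\mathcal L\ge0$, Lemma 1 gives

$$\chi_{k/K}(\theta^{(k)})\le9\sqrt{2\gamma\mathcal E_k}+9g_k/\gamma.$$

Apply Lemma S3 with $\tau=1/K$ and use Eq. (C2):

$$\mathbb E[\mathcal E_{k+1}\mid\text{past}]\le\mathcal E_k+\frac{13\ell}K\sqrt{\gamma\mathcal E_k}+\Big(\frac{9\ell g_k}{\gamma K}-\frac{\eta g_k^2}2\Big)+\frac{\ell^2}{K^2}+\frac32\eta^2. \tag{C3}$$

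The bracket is at most $81\ell^2/(2\eta\gamma^2K^2)$ for every value of $g_k$. Its sum with $\ell^2/K^2$ is at most $41\ell^2/(\eta\gamma^2K^2)$.

Let $\Lambda=\max_{k\le K}\mathbb E\,\mathcal E_k$, which is finite because the gradient estimates have finite variance. Take expectations in Eq. (C3), use Jensen's inequality, and sum over the steps. Since $\mathcal E_0=\mathcal L(I)$,

$$\Lambda\le\mathcal L(I)+13\ell\sqrt{\gamma\Lambda}+\frac{41\ell^2}{\eta\gamma^2K}+\frac32\eta^2K. \tag{C4}$$

Our parameters give $13\ell\sqrt\gamma=\varepsilon/2$ and $\frac32\eta^2K=\varepsilon^2/8$. With $C=12\,(328\cdot26^4)^2$, the third term is also at most $\varepsilon^2/8$. Thus

$$\Lambda\le\mathcal L(I)+\frac{\varepsilon^2}4+\frac\varepsilon2\sqrt\Lambda.$$

Solving this quadratic inequality gives

$$\sqrt\Lambda\le\frac\varepsilon2+\sqrt{\mathcal L(I)+\varepsilon^2/4}\le\sqrt{\mathcal L(I)}+\varepsilon.$$

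The loss is at most the objective, so Eq. (11) follows.

With exact gradients, the last term of Eq. (C4) is absent. Then $\eta=1/3$ and $K=O(\ell^6/\varepsilon^6)$ suffice. ∎

### 2. Proof of Theorem 2(a)

Fix $V$ and let $R(t)=p(VU(t))^q$. By Lemma S2 and $\|h\|_1\le\ell$,

$$0\le R\le1,\qquad|R'|\le q\ell/2,\qquad|R''|\le q^2\ell^2/2. \tag{C5}$$

Write $\beta=1/(4q\ell)$.

*Initial value.* For $V=I$ we have $R(0)=1$, so $R(t)\ge1/2$ for $t\le1/(q\ell)$. Since $t_a\le3a/(2n)$, at least $2n/(3q\ell)-1\ge n/(2q\ell)$ sources lie in this interval. Hence $F(I)\ge\beta$.

*An inequality valid for every $V$.* Put $t(u)=\log_2(1+u)$. Then

$$\frac{d}{du}\big[(1+u)R(t(u))\big]=R(t(u))+\frac{R'(t(u))}{\ln2}.$$

The integral of the left side over $[0,1]$ is $2R(1)-R(0)\le2R(1)$. By Eq. (C5), the right side has Lipschitz constant at most $2q^2\ell^2$ in $u$. Its Riemann sum at the points $u=a/n$ therefore has error at most $q^2\ell^2/n\le\beta/4$. This gives

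$$2R(1)\ge F(V)-\frac32\Big|\frac1n\sum_{a=1}^nR'(t_a)\Big|-\frac\beta4. \tag{C6}$$

Let $\chi$ be the sensitivity (9) of the regular loss $\mathcal L=(1-F)/q^2$, taken at $t=0$. Because $H$ is constant, inserting $e^{-isH/2}$ at the input shifts every $t_a$ by $s$. For $V=V(\theta)$ we obtain

$$\Big|\frac1n\sum_aR'(t_a)\Big|=q^2\,\Big|\partial_s\mathcal L(Ve^{-isH/2})\big|_{s=0}\Big|\le q^2\ell\chi. \tag{C7}$$

*Conclusion.* The first condition in Eq. (14) says that

$$F(V(\theta))\ge F(I)-\frac\beta4+q^2\,\frac{\gamma D}2\|\theta\|_2^2.$$

Since $F(I)\ge\beta$ and $F\le1$, it implies $F(V(\theta))\ge3\beta/4$ and $\gamma\sqrt D\|\theta\|_2\le\sqrt{2\gamma}/q$. Together with the second condition, Lemma 1 gives

$$\chi\le9(\sqrt2+1)\sqrt\gamma/q\le22\sqrt\gamma/q.$$

By Eq. (C7), the middle term of Eq. (C6) is at most $33q\ell\sqrt\gamma=\beta/4$ in absolute value. Thus $R(1)\ge\beta/8=1/(32q\ell)$, and

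$$p\big(V(\theta)U(1)\big)\ge(32q\ell)^{-1/q}\ge1-\frac{\ln(32q\ell)}q\ge1-\varepsilon.\qquad∎$$

### 3. Proof of Theorem 2(b)

Here $\eta^2K=K^{-1/3}\le1$, $E\ge0$ and $E(0)\le1$. Apply Lemma S3 with $\tau=0$ and sum Eq. (C2) over the steps. This gives

$$\sum_{k<K}\mathbb E\,g_k^2\le\frac2\eta\Big(1+\frac32\eta^2K\Big)\le\frac5\eta. \tag{C8}$$

For uniformly random $k$, we therefore have $\mathbb E\,g_k^2\le5K^{-1/3}$.

Next use $\|r_j+\xi_j\|_2^2\le2\|r_j\|_2^2+2\|\xi_j\|_2^2$ and $\eta\le1/3$ in Eq. (C1). Along every trajectory,

$$E(\theta^{(k)})-E(0)\le-\frac\eta D\sum_{j<k}r_j\cdot\xi_j+\frac{3\eta^2}D\sum_{j<k}\|\xi_j\|_2^2.$$

The first term is a martingale. By Eq. (C8), its second moment is at most $\eta^2\sum_j\mathbb E\,g_j^2\le5\eta$. The second term has mean at most $3\eta^2K$. Consequently,

$$\mathbb E\big[E(\theta^{(k)})-E(0)\big]_+\le\sqrt{5\eta}+3\eta^2K\le6K^{-1/3}.$$

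By Markov's inequality, Eq. (14) fails with probability at most

$$\big(5q^2\gamma^{-3}+96q^3\ell\big)K^{-1/3}\le6q^2\gamma^{-3}K^{-1/3}\le\delta.\qquad∎$$

## Appendix D: Proof of Proposition 1

Let $P$ be a uniformly random signed non-identity Pauli string. For every unit vector $\phi$, the squared expectations of the $4^N-1$ non-identity Pauli strings sum to $2^N-1$. Hence

$$\mathbb E\,|\langle\phi|P|\phi\rangle|\le(2^N+1)^{-1/2}. \tag{D1}$$

Fix a unitary $Y$, a label $b$ and a measurement. Refine the measurement into effects $w_i|\phi_i\rangle\langle\phi_i|$ with $\sum_iw_i=2^N$. The total variation distance between its outcomes on $2^{-N}(I+bYPY^\dagger)$ and on $2^{-N}I$ is at most

$$2^{-N-1}\sum_iw_i\,|\langle\phi_i|YPY^\dagger|\phi_i\rangle|.$$

By Eq. (D1), its mean over $P$ is at most $\kappa=2^{-N/2-1}$.

We compare the real experiment with a modified one, in which some requests receive the maximally mixed state and a uniform label. Couple the two experiments request by request for as long as they agree. The probability that they ever differ is at most the expected sum of the one-request distances, where the expectation is taken in the modified experiment. Write $C_1,\dots,C_J$ for the Clifford circuits.

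In case (a), modify all requests with $t=1$. The modified transcript is independent of $C_1$, and $W(1)$ is a uniformly random signed non-identity Pauli string. Each request contributes at most $\kappa$.

In case (b), modify the requests in round $i$ that have $t>i/J$. By induction, the modified transcript before round $i$ depends only on $C_1,\dots,C_{i-1}$ and on independent randomness. For a modified request in round $i$,

$$W(t)=Y\,C_i\,W\big(\tfrac{i-1}J\big)\,C_i^\dagger\,Y^\dagger,$$

where $Y$ is determined by $t$ and $C_{i+1},\dots,C_J$.

Condition on the transcript before round $i$ and on all $C_j$ with $j\ne i$. This fixes the requests of round $i$, while $C_i$ remains uniform. So $C_iW(\frac{i-1}J)C_i^\dagger$ is a uniformly random signed non-identity Pauli string, and each request again contributes at most $\kappa$.

In both cases the two experiments differ with probability at most $n\kappa$. In the modified experiment, $C_J$ is independent of the final transcript and the earlier circuits. Thus $W(1)$ has conditional mean zero, and every output measurement has expected error $1/2$. The real expected error is at least $1/2-n\kappa$. ∎

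## Appendix E: Proofs of the applications

### 1. Proof of Corollary 1

Up to a phase, each two-qubit gate is a product of at most 15 Pauli rotations on its two qubits. Hence $\ell=O(G\sqrt m)$.

We use Hofmann's fidelity bound [27], whose proof is short. Expand $VU=\sum_Pv_PP$, where $\sum_P|v_P|^2=1$. The success probability in the $Z$ basis is the sum of $|v_P|^2$ over $P\in\{I,Z\}^{\otimes N}$. In the $X$ basis it is the sum over $P\in\{I,X\}^{\otimes N}$.

These two sets share only the identity, so $2p(VU)\le1+|v_I|^2$. Equivalently, $|v_I|^2\ge1-2(1-p(VU))$. Now $v_I=2^{-N}\mathrm{Tr}[VU]$, and Theorem 1 gives $\mathbb E(1-p)\le\varepsilon^2$. ∎

### 2. Proof of Corollary 2

Write $\nu=2^N$, $\Phi=V(\theta)^\dagger Z_1V(\theta)$ and $X=\Phi-W(t)$. For the binary task,

$$f_t(\theta)=1-p\big(V(\theta)U(t)\big)=\frac{\mathrm{Tr}X^2}{4\nu}. \tag{E1}$$

For a Haar-random pure state $\rho$ and traceless Hermitian $A,B$, the standard moment formulas give

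$$\mathbb E\,\mathrm{Tr}[A\rho]\,\mathrm{Tr}[B\rho]=\frac{\mathrm{Tr}[AB]}{\nu(\nu+1)},\qquad\mathbb E\,\mathrm{Tr}[A\rho]^4=\frac{3(\mathrm{Tr}A^2)^2+6\,\mathrm{Tr}A^4}{\nu(\nu+1)(\nu+2)(\nu+3)}. \tag{E2}$$

The estimate from one state has entries $\frac{\nu+1}2\mathrm{Tr}[X\rho]\,\mathrm{Tr}[(\partial_{\theta_d}\Phi)\rho]$. By Eqs. (E1) and (E2), their means are $\partial_{\theta_d}f_t$.

We have $\mathrm{Tr}X^2\le4\nu$, $\mathrm{Tr}(\partial_{\theta_d}\Phi)^2\le\nu$ and $\mathrm{Tr}A^4\le(\mathrm{Tr}A^2)^2$. By the Cauchy–Schwarz inequality, each entry has second moment at most

$$\frac{(\nu+1)^2}4\cdot\frac{9\cdot4\nu\cdot\nu}{\nu(\nu+1)(\nu+2)(\nu+3)}\le9.$$

Averaging over nine states gives $\mathbb E\|\xi_k\|_2^2\le D$, so Theorem 1 applies. Eq. (E2) also gives $\mathcal L_{\mathcal B}=2f_1/(\nu+1)$, which proves Eq. (16).

For a 2-design, $W=W(1)$ satisfies $\mathbb EW=0$ and $\mathbb E(\mathrm{Tr}[PW]/\nu)^2=1/(\nu^2-1)$ for every non-identity Pauli string $P$. At $\theta=0$ this gives $\mathbb E\,\mathrm{Tr}X^2/\nu=2$, so $\mathbb E\,\mathcal L_{\mathcal B}=1/(\nu+1)$.

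The linearized observable is $Z_1+\sum_d\theta_d\frac i2[H_d,Z_1]$. It can change the coefficients of at most $m$ fixed Pauli strings, none of which is $I$ or $Z_1$. The best choice of these coefficients lowers $\mathbb E\,\mathrm{Tr}X^2/\nu$ from $2$ by at most $m/(\nu^2-1)$. ∎

### 3. Proof of Corollary 3

Part (a) is Theorem 1 for the binary task, which uses $2DK$ requests.

For part (b), write $U=U_G\cdots U_1$. Number the clock qubits $0,\dots,G$, and let $|j\rangle$ be the clock state in which only qubit $j$ is excited. Following Peres [28], take

$$H=\pi\sum_{j=1}^G\sqrt{j(G+1-j)}\,\Big(U_j\otimes|01\rangle\langle10|_{j-1,j}+\text{h.c.}\Big).$$

Each term is traceless and acts on at most four qubits. Also $\|h\|_2\le\|H\|\le\pi G^2$, so $m$ and $\ell$ are polynomial in $N$ and $G$.

For any input $|\phi\rangle$, the vectors $U_j\cdots U_1|\phi\rangle\otimes|j\rangle$ span an invariant subspace. On it, $H=2\pi S_x$, where $S_x$ is the $x$ component of a spin $G/2$. Hence $e^{-iH/2}$ maps $|\phi\rangle|0\rangle$ to $U|\phi\rangle|G\rangle$, up to a phase independent of $\phi$.

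Apply Theorem 2 to the binary task with inputs $\rho\otimes|0\rangle\langle0|$ and labels $M\otimes I$. It has $p(I)=1$, and its states at $t=1$ are $U\rho_b(0)U^\dagger\otimes|G\rangle\langle G|$. ∎
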